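\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\sc\LARGE Detecting a Vector with Little or Imperfect Randomness}

\bigskip
\noindent
A vector $x\in\R^n$ is observed through $m$ measurements $y=\ip{a}{x}+z$, with $\|a\|\le1$ and $z$ standard normal, and we test whether $x=0$. Random measurement vectors detect any $x$ once $(m/n)\|x\|^2$ is large, but only on average over the design. We determine how much randomness this takes. Suppose a non-adaptive design is generated from a seed of $b$ bits, which either has min-entropy only $h$ or leaks $b-h$ bits to whoever chooses $x$. For $S$-sparse vectors, $2\le S\le n$, and risk $\delta\le1/200$, the minimax threshold for $(m/n)\|x\|^2$ is, up to absolute constants,
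\[
\ell+\sqrt{k\ell},\qquad k=\min\Big\{H,\ \frac{H}{1+\delta2^h}+b-h\Big\},\qquad H=S\log\frac{en}{S},\qquad \ell=\log\frac1\delta .
\]
The lower bound holds for every $m$, and the upper bound for $m\ge C(k+\ell)$. At a fixed risk, therefore, $\log_2H+O(1)$ perfect bits are necessary and sufficient for the fully randomized rate, and each missing bit costs a factor $\sqrt2$. The same formula holds for $d\times d$ matrices of rank at most $r$, with $H=rd$. For sparse vectors we also give polynomial-time schemes that are optimal within a factor $(2+b+\log n)^{O(1)}$, provided $m$ exceeds $k+1$ by such a factor.

\section{Introduction}

An unknown vector $x\in\R^n$ is zero when nothing is happening, and an alarm should be raised when it is not. The data are
\begin{equation}\label{model}
y_i=\ip{a_i}{x}+z_i,\qquad i=1,\dots,m,
\end{equation}
where we choose the $a_i$ in the unit ball and the $z_i$ are independent standard normal variables. Arias-Castro \cite{AC} showed that vectors of norm $\rho$ and unknown signs can be reliably detected when
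\[
\lambda:=m\rho^2/n
\]
tends to infinity, and that no procedure succeeds when $\lambda\to0$. His procedure measures repeatedly along a few random directions. Each realization of it is blind to a large subspace, so the guarantee is an average over the design. The main question left open in \cite{AC} is what can be done without this averaging.

The guarantee in fact rests on three assumptions: the random bits are plentiful, they are uniform, and the signal does not depend on them. All three are questionable in surveillance. A device may hold only a short list of measurement patterns, the choice among them may be biased, and an intruder may know something about that choice. We find the cost of giving up these assumptions, to any degree.

For $S$-sparse vectors with $S\ge2$, put $H=S\log(en/S)$. At a small fixed risk, and with enough measurements, the threshold for a non-adaptive scheme whose seed has $b$ bits and min-entropy $h$ is
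\begin{equation}\label{informal}
\lambda\asymp\sqrt{1+\min\{H,\ 2^{-h}H+b-h\}} .
\end{equation}
The same threshold applies if the seed is uniform and $b-h$ bits about it are disclosed. The two terms have different causes. The first reflects that one signal can evade about $H/\lambda^2$ prescribed designs at once. The second reflects that, as long as $\lambda^2\ll H$, every design misses a fraction $e^{-O(\lambda^2)}$ of all signals. As a result, the first few secret bits bring an exponential gain, while $B$ leaked bits cost a factor $\sqrt{B\wedge H}$ however long the seed is. Fully random and fully deterministic designs are the two extreme cases of \eqref{informal}.

\subsection{Related work}

Sparse detection under a given design is studied in \cite{ACP,ITV,Verzelen}, and under adaptive designs in \cite{AC,Castro}. Zahedi, Pezeshki and Chong \cite{ZPC} optimize a deterministic design for its worst-case signal-to-noise ratio. Lopes \cite{Lopes} separates deterministic from random designs for estimating the sparsity. None of these works measures the amount of randomness. Limited independence \cite{AMS,NN} shortens the seed of a random sign design to $O(\log S+\log\log n)$ bits at constant risk. This does not settle our question, since \eqref{informal} depends exponentially on the seed length.

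The closest result we know is that of Acharya, Canonne, Han, Sun and Tyagi \cite{ACHST}. In distributed testing of a discrete distribution, they show that each uniform shared bit saves a factor $\sqrt2$ in sample size until saturation. This is the counterpart of the case $S=n$, $h=b$ of \eqref{informal}. Their alternatives are unstructured, so that hard instances can be found in a subspace. Subspaces of sparse vectors have dimension at most $S$ and cannot produce the logarithm in $H$. The term $b-h$ is analogous to the degree lower bound for dispersers \cite{RT}. Signals that depend on a random sketch are considered in \cite{HW}, where the constraint is on the number of rows and not on the energy.

Our lower bound uses the difference of two samples from a posterior distribution. This can be seen as a smooth version of the pigeonhole argument of discrepancy theory \cite{Beck}. Posterior resampling is used for a different purpose in \cite{MNSZ}, and hard testing priors are derived from an estimation problem, for orthosymmetric convex sets, in \cite{JP}. The sources of the explicit construction are given in Section~\ref{sec:explicit}.

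\subsection{Notation and terminology}

We write $\|\cdot\|$, $|\cdot|$ and $\|\cdot\|_F$ for the Euclidean, $\ell_1$ and Frobenius norms, $\KL$ for the Kullback--Leibler divergence, and $I(\cdot\,;\cdot)$ for mutual information. The letters $c,C$ denote positive absolute constants that may change from line to line. Let $\cC\ne\{0\}$ be a closed subset of $\R^n$ that is stable under multiplication by real numbers; we call it a cone. We test $x=0$ against
\[
x\in\cX(\rho):=\{x\in\cC:\|x\|\ge\rho\}.
\]

A \emph{scheme} assigns to each seed $s\in\{0,1\}^b$ an $m\times n$ design $A_s$, with rows in the unit ball, and a test $T_s:\R^m\to[0,1]$ to be applied to $y=A_sx+z$. Let $\alpha_s$ be its level and $\beta_s(x)$ its probability of missing $x$. The seed $s$ is \emph{blind} to $x$ if $\beta_s(x)\ge1/2$. For an integer $0\le h\le b$ we consider two risks.
\begin{itemize}
\item \emph{Weak seed.} The seed has an unknown distribution $P$ with $\max_sP(s)\le2^{-h}$, and
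\[
\gamma_{\rm weak}=\sup_P\Big[\E_P\alpha_s+\sup_{x\in\cX(\rho)}\E_P\beta_s(x)\Big].
\]
\item \emph{Leaked seed.} The seed is uniform, but the signal may depend on $b-h$ bits of information about it:
\[
\gamma_{\rm leak}=\E\alpha_s+\sup_{x(\cdot)}\E\beta_s(x(s)),
\]
where the supremum is over maps from seeds to $\cX(\rho)$ taking at most $2^{b-h}$ values.
\end{itemize}
When $h=b$, both equal the risk averaged over the design, as in \cite{AC}. When $b=0$, both equal the worst-case risk of a fixed design. Throughout, $0<\delta\le1/200$ and
\[
\ell=\log(1/\delta),\qquad k(H)=\min\Big\{H,\ \frac H{1+\delta2^h}+b-h\Big\}.
\]

The size of $\cC$ is measured in two ways. Its Gaussian width is
\[
w=\E\sup\{\ip gx:x\in\cC,\ \|x\|=1\},
\]
with $g$ standard normal. For $H\ge2$, we say that $\cC$ is \emph{$(H,\kappa)$-rich} if there are finitely valued random variables $\omega,u,u'$, with $u,u'\in\R^n$ independent and identically distributed given $\omega$, such that
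\begin{equation}\label{rich}
\E uu^T\preceq\frac\kappa n\,{\rm Id},\qquad \P\big(u-u'\notin\cX(1)\big)\le e^{-H}.
\end{equation}
In our examples $\kappa$ is an absolute constant and $w^2\le CH$.

\subsection{Content}

Section~\ref{sec:main} gives a procedure and an information bound for general cones, and shows that they match for sparse vectors and for low-rank matrices. Section~\ref{sec:explicit} constructs explicit schemes for sparse vectors. Section~\ref{sec:discussion} treats other kinds of schemes and signals, and lists what remains open.

\section{The value of a random seed}\label{sec:main}

\subsection{A procedure}

Our schemes spend their whole budget on a small number $p$ of directions and apply a chi-square test. The test needs $\lambda$ of order $\sqrt p$, so the task is to make $p$ small while keeping few seeds blind to any one signal.

\begin{lem}\label{lem:chi}
Let $K=\lfloor\delta2^h/3\rfloor$. Suppose that $M_s$, $s\in\{0,1\}^b$, are $p\times n$ matrices with $\|M_s\|_F^2\le n$, and that each $x\in\cC$ satisfies $\|M_sx\|^2\ge\eta\|x\|^2$ for all but at most $K$ seeds. If $m\ge2p$ and $\eta\lambda\ge48(\ell+\sqrt{p\ell})$, then there is a scheme with $\gamma_{\rm weak}\le\delta$ and $\gamma_{\rm leak}\le\delta$.
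\end{lem}

\begin{proof}
Let $B_s=\sqrt{m/(2n)}\,M_s$. For each row $v$ of $B_s$, take $r=\lfloor\|v\|^2\rfloor+1$ measurements with the vector $v/\sqrt r$, add them, and divide by $\sqrt r$. This uses at most $m/2+p\le m$ measurements and produces $\bar y\sim N(B_sx,{\rm Id}_p)$. Put $\ell'=\log(3/\delta)\le2\ell$, and reject when
\[
\|\bar y\|^2>p+2\sqrt{p\ell'}+2\ell'.
\]
With $\theta=\|B_sx\|^2$, the bounds of \cite[Lemma 8.1]{Birge} say that each of the events
\[
\|\bar y\|^2\ge p+\theta+2\sqrt{(p+2\theta)\ell'}+2\ell',\qquad \|\bar y\|^2\le p+\theta-2\sqrt{(p+2\theta)\ell'}
\]
has probability at most $\delta/3$. Hence $\alpha_s\le\delta/3$. Since $2\sqrt{2\theta\ell'}\le\theta/2+4\ell'$, we also have $\beta_s(x)\le\delta/3$ whenever $\theta\ge8\sqrt{p\ell'}+12\ell'$. This holds for $x\in\cX(\rho)$ outside the $K$ exceptional seeds, because then $\theta\ge\eta\lambda/2$.

For a weak seed, the exceptional seeds have probability at most $K2^{-h}\le\delta/3$. For a leaked seed, the union of the exceptional sets of $2^{b-h}$ signals obeys the same bound.
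\end{proof}

\begin{prp}\label{prp:ub}
Let $\cC$ have width $w$, and put $k=k(w^2)$. If $m\ge C(k+\ell)$ and $\lambda\ge C(\ell+\sqrt{k\ell})$, then there is a scheme with $\gamma_{\rm weak}\le\delta$ and $\gamma_{\rm leak}\le\delta$.
\end{prp}

\begin{proof}
Let $N=2^b$, $j=K+1$ and
\[
p=\big\lceil16w^2/j+32\log(6N/j)\big\rceil,\qquad\tau^2=2j\log(6N/j),
\]
so that $\sqrt{jp/8}\ge w+\tau$. Gordon's theorem \cite{Gordon} and Gaussian concentration show that a $jp\times n$ standard Gaussian matrix $G$ satisfies
\[
\min\{\|Gx\|:x\in\cC,\ \|x\|=1\}\ge\sqrt{jp/2}-w-\tau\ge\sqrt{jp/8}
\]
with probability at least $1-e^{-\tau^2/2}$.

Draw independent $p\times n$ Gaussian matrices $G_s$, each conditioned on $\|G_s\|_F^2\le2pn$, an event of probability at least $1/2$. If some unit vector $x\in\cC$ has $\|G_sx\|^2<p/8$ for $j$ seeds, then the stack of those $j$ matrices violates the last display. The probability that this happens for some set of $j$ seeds is at most
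\[
\binom Nj2^je^{-\tau^2/2}\le(2e/6)^j<1.
\]
Fix a realization for which it does not happen. Lemma~\ref{lem:chi} applies to $M_s=G_s/\sqrt{2p}$ with $\eta=1/16$. Since $j\ge(1+\delta2^h)/4$,
\[
p\le C\Big(\frac{w^2}{1+\delta2^h}+b-h+\ell\Big).
\]
Alternatively, we may ignore the seed. The same argument with $N=j=1$ gives one matrix, with $p\le C(w^2+1)$ rows, that works for every $x\in\cC$. The better of the two choices has $p\le C(k+\ell)$.
\end{proof}

\subsection{An information bound}

No scheme does substantially better on a rich cone. This rests on the following theorem, which bounds from below the set of signals that evade several arbitrary designs at once. Let $\nu$ be the distribution of $\rho(u-u')$, with $u,u'$ as in \eqref{rich}. It is important that $\nu$ does not depend on the designs.

\begin{thm}\label{thm:blind}
Let $\cC$ be $(H,\kappa)$-rich, let $0<\alpha\le1/100$, and put $L=\log(1/\alpha)$ and
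\[
\iota=\begin{cases}0&\text{if }\kappa\lambda\le L/400,\\ 800\,\kappa^2\lambda^2/L&\text{otherwise.}\end{cases}
\]
Consider $j$ designs $A_1,\dots,A_j$ with $\|A_s\|_F^2\le m$, each equipped with a test of level at most $\alpha$. If $j\iota\le H/20$, then the set $\mathcal B$ of vectors in $\cX(\rho)$ to which more than $j/2$ of these tests are blind satisfies
\[
\nu(\mathcal B)\ge e^{-4j\iota}/16 .
\]
\end{thm}

\begin{proof}
We repeatedly use the variational inequality
\begin{equation}\label{DV}
\E_Qf\le\KL(Q,P)+\log\E_Pe^f ,
\end{equation}
and the bound $I(v;v+z)\le\E\|v\|^2/2$, valid when $z$ is standard normal and independent of $v$.

\emph{Step 1: a prior adapted to the designs.} Set $t=0$ if $\iota=0$, and $t=1600\kappa\lambda/L$ otherwise. Draw $(\omega,u)$ as in \eqref{rich}, and form the auxiliary data
\[
Y_s=\sqrt t\,\rho A_su+g_s,\qquad s=1,\dots,j,
\]
with independent standard normal vectors $g_s$. Given $(\omega,Y)$, draw $\tilde u$ from the conditional distribution of $u$, independently of $u$. Let $\pi$ be the distribution of $x=\rho(u-\tilde u)$.

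The triples $(\omega,Y,\tilde u)$ and $(\omega,Y,u)$ have the same distribution. Also, \eqref{rich} gives $\rho^2\E\|A_su\|^2\le\kappa\lambda$. By data processing,
\begin{equation}\label{close}
\KL(\pi,\nu)\le I(u;\tilde u\mid\omega)\le I(u;Y\mid\omega)\le tj\kappa\lambda/2=j\iota .
\end{equation}

\emph{Step 2: each design has little power against $\pi$.} Fix $s$ and put $v=A_sx$, so that $\E\|v\|^2\le4\kappa\lambda$. Let $Q$ be the distribution of $y=v+z$ and $P_0$ that of $z$. We claim that
\begin{equation}\label{small}
\KL(Q,P_0)\le L/200 .
\end{equation}
If $t=0$, convexity gives $\KL(Q,P_0)\le2\kappa\lambda\le L/200$.

Suppose $t>0$. By the equality in distribution noted in Step 1, the vector $\tilde g_s=Y_s-\sqrt t\,\rho A_s\tilde u$ is standard normal. Moreover,
\[
v=(\tilde g_s-g_s)/\sqrt t .
\]
Although $g_s$ and $\tilde g_s$ are dependent, the Cauchy--Schwarz inequality yields
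\[
\E e^{\ip\theta v}\le e^{2\|\theta\|^2/t}\qquad\text{for all }\theta .
\]
Apply \eqref{DV} to the conditional and unconditional distributions of $v$, with $f=\ip\theta v$ and $\theta=(t/4)\E[v\mid y]$, and then average over $y$. This gives
\[
\E\big\|\E[v\mid y]\big\|^2\le\frac8t\,I(v;y)\le\frac{16\kappa\lambda}t .
\]
The gradient of $\log(dQ/dP_0)$ at $y$ is $\E[v\mid y]$. The Gaussian logarithmic Sobolev inequality \cite{Gross} therefore gives
\[
\KL(Q,P_0)\le\tfrac12\E\big\|\E[v\mid y]\big\|^2\le8\kappa\lambda/t=L/200,
\]
which is \eqref{small}.

Now use \eqref{DV} with $f=LT_s/2$. Since $\E_{P_0}e^f\le1+\alpha e^{L/2}=1+\sqrt\alpha$, we obtain
\[
\E_\pi[1-\beta_s(x)]\le\frac1{100}+\frac{2\sqrt\alpha}L<\frac1{16}.
\]
So the $s$th test fails to be blind to $x$ with $\pi$-probability at most $1/8$. By Markov's inequality, with $\pi$-probability at least $3/4$, more than $j/2$ of the tests are blind to $x$.

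\emph{Step 3: returning to $\nu$.} Apply \eqref{DV} to $\pi$ and $\nu$, with $f$ equal to $H/2$ times the indicator of $x\notin\cX(\rho)$. By \eqref{rich} and \eqref{close}, and because $H\ge2$,
\[
\pi\big(x\notin\cX(\rho)\big)\le\frac2H\big(j\iota+e^{-H/2}\big)\le\frac1{10}+\frac1e<\frac12 .
\]
Thus $\pi(\mathcal B)\ge1/4$, and in particular $\nu(\mathcal B)>0$. Finally, \eqref{DV} with $f=\mathbf 1_{\mathcal B}\log(1/\nu(\mathcal B))$ gives
\[
\tfrac14\log(1/\nu(\mathcal B))\le j\iota+\log2. \qedhere
\]
\end{proof}

Taking $j$ large produces the first term of \eqref{informal}. Taking $j=1$, and using the size of $\mathcal B$, produces the second.

\begin{thm}\label{thm:lb}
Let $\cC$ be $(H,\kappa)$-rich, and put $k=k(H)$. For any $m$, if
\[
\kappa\lambda\le\big(\ell+\sqrt{k\ell}\big)/1600,
\]
then every scheme has $\gamma_{\rm weak}>\delta$ and $\gamma_{\rm leak}>\delta$.
\end{thm}

\begin{proof}
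Both risks are at least the average of $\alpha_s$ over a uniform seed, so we may assume that this average is at most $\delta$. Then the set $\cG$ of seeds with $\alpha_s\le\alpha:=2\delta$ has at least $2^{b-1}$ elements. We prove the following statement.
\begin{quote}
$(*)$ There is a list of at most $2^{b-h}$ vectors in $\cX(\rho)$ such that more than $2\delta2^b$ seeds are blind to some member of the list.
\end{quote}
This suffices. Mapping each of these seeds to a member that it is blind to shows that $\gamma_{\rm leak}>\delta$. Also, some member $x$ of the list has more than $2\delta2^h$ blind seeds. Let $P$ be uniform on a set of $2^h$ seeds containing as many of those as possible. Then $\E_P\beta_s(x)>\delta$, so $\gamma_{\rm weak}>\delta$.

Let $L$ and $\iota$ be as in Theorem~\ref{thm:blind}, and note that $L\ge\ell/2$. If $k\le\ell$, then $\kappa\lambda\le L/400$ and $\iota=0$. Otherwise $\kappa\lambda\le\sqrt{k\ell}/800$. In either case $\iota\le k/400$. Put
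\[
k_1=\frac H{1+\delta2^h},\qquad k_2=\min\{H,b-h\}.
\]
Since $k\le k_1+k_2$, one of the following two cases holds.

\emph{Case 1: $\iota\le k_1/200$.} Let $j=\lceil4\delta2^h\rceil$. Then $j\le\#\cG$ and $j\iota\le H/50$. Choose $\min\{2^{b-h},\lfloor\#\cG/j\rfloor\}$ disjoint groups of $j$ seeds in $\cG$. For each group, Theorem~\ref{thm:blind} provides a vector to which more than $j/2$ of its seeds are blind. The number of seeds that are blind to one of these vectors exceeds
\[
\min\{2^{b-h}j/2,\ \#\cG/4\}\ge2\delta2^b .
\]

\emph{Case 2: $\iota\le k_2/200$.} By Theorem~\ref{thm:blind} with $j=1$, each seed in $\cG$ is blind to a subset of $\cX(\rho)$ of $\nu$-measure at least $e^{-4\iota}/16\ge2^{h-b}/16$. Draw $2^{b-h}$ independent vectors from $\nu$, and discard those outside $\cX(\rho)$. A given seed in $\cG$ is blind to one of the remaining vectors with probability at least $1-e^{-1/16}\ge1/32$. So some list accounts for at least $2^b/64>2\delta2^b$ seeds.
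\end{proof}

\subsection{Sparse vectors and low-rank matrices}

\begin{cor}\label{cor:main}
Let $\cC$ be one of the following cones:
\begin{itemize}
\item[(i)] the vectors with at most $S$ non-zero entries, $2\le S\le n$, with $H=S\log(en/S)$;
\item[(ii)] the $d_1\times d_2$ matrices of rank at most $r$, $1\le r\le d_1\le d_2$, with $n=d_1d_2$ and $H=rd_2$.
\end{itemize}
Let $0\le h\le b$, $\delta\le1/200$ and $k=k(H)$. If $\lambda\le c(\ell+\sqrt{k\ell})$, then both risks of every scheme exceed $\delta$. If $\lambda\ge C(\ell+\sqrt{k\ell})$ and $m\ge C(k+\ell)$, then some scheme has both risks at most $\delta$.
\end{cor}

\begin{proof}
The bound $w^2\le CH$ is standard in both cases; see for instance \cite{CRPW}. By Proposition~\ref{prp:ub} and Theorem~\ref{thm:lb}, it remains to show that $\cC$ is $(H',2^{16})$-rich for some $H'\ge cH$.

For (i), let $S'=\lfloor S/2\rfloor$ and $q=\lfloor n/S'\rfloor$, and fix $S'$ disjoint blocks of $q$ coordinates. Independently in each block, choose one coordinate uniformly and give it a value uniform on $\sqrt{2/S'}\,\{\pm1,\dots,\pm128\}$. This defines $u$, and $\omega$ is constant. The matrix $\E uu^T$ is diagonal, with entries at most $2^{15}/(qS')\le2^{16}/n$.

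Two independent copies agree on a given block with probability $1/(256q)$. They agree on at least half of the blocks with probability at most
\[
2^{S'}(256q)^{-S'/2}=(64q)^{-S'/2}.
\]
Otherwise their difference, which is $S$-sparse, has norm at least $1$. So we may take $H'=(S'/2)\log(64q)$, which is at least $\max\{2,H/6\}$.

For (ii), let $\omega$ be a uniformly chosen set of $r$ rows. Fill these rows with independent entries distributed as above, with $S'=rd_2$, and put zeros elsewhere. Two copies with the same $\omega$ differ by a matrix of rank at most $r$. We have $\E uu^T\preceq(2^{15}/n)\,{\rm Id}$, and the same computation with $q=1$ gives $H'=(rd_2/2)\log64$.
\end{proof}

The case $S=1$ has to be excluded, since the constant measurement vector then needs no randomness. For $S\ge2$, a small fixed risk and enough measurements, the minimax picture is as follows.
\begin{quote}
{\it With $b$ perfect random bits, the threshold for $(m/n)\|x\|^2$ is of order $\sqrt{1+2^{-b}H}$, so it stays bounded exactly when $b\ge\log_2H-O(1)$. With an arbitrarily long seed of which $B$ bits leak, it is of order $\sqrt{1+\min\{B,H\}}$.}
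\end{quote}

\section{Explicit schemes}\label{sec:explicit}

The matrices of Proposition~\ref{prp:ub} are drawn at random once and then stored. Drawing them takes far more than $b$ bits, and we know no efficient way to check the outcome. In this section we remove this hidden randomness for sparse vectors, at a polylogarithmic cost. Arithmetic operations and square roots are counted at unit cost.

\begin{thm}\label{thm:explicit}
Let $\cC$ be the cone of $S$-sparse vectors, $2\le S\le n$, and put $\Lambda=2+b+\log n$ and $k_0=S/(1+\delta2^h)$. If
\[
m\ge\Lambda^C(1+k_0)\qquad\text{and}\qquad\lambda\ge\Lambda^C\big(\ell+\sqrt{k_0\ell}\big),
\]
then there is a scheme with $\gamma_{\rm weak}\le\delta$ and $\gamma_{\rm leak}\le\delta$ whose design $A_s$ is computed from $s$, deterministically, in time polynomial in $n$, $m$ and $b$. Its tests are the chi-square tests of Lemma~\ref{lem:chi}.
\end{thm}

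Since $k_0\le k(H)$ for $H=S\log(en/S)$, this matches Corollary~\ref{cor:main} within a factor $\Lambda^C$. For example, $\lceil\log_2(S/\delta)\rceil$ perfect bits give a threshold polylogarithmic in $n/\delta$. At a fixed risk, no scheme achieves this with fewer than $\log_2S-O(\log\log n)$ bits.

We use the dispersers of Ta-Shma, Umans and Zuckerman \cite{TUZ}. For fixed $\epsilon>0$ and all $k'\le a$, they give a bipartite graph with $2^a$ left vertices, left degree $a^{O(1)}$ and $M_0\ge2^{k'}/a^{O(1)}$ right vertices, in which any $2^{k'}$ left vertices have at least $(1-\epsilon)M_0$ neighbors. Neighbors are computable in time $a^{O(1)}$. We need this in the following form, where $[N]=\{1,\dots,N\}$.
\begin{quote}
(D) For all $1\le M\le N$ there is a map $\Gamma:[N]\times[D]\to[M]$, with $D$ and the evaluation time both at most $(2+\log N)^C$, such that $\#\Gamma(U\times[D])\ge7M/8$ for every $U\subset[N]$ of size $M$.
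\end{quote}
To deduce (D), take $\epsilon=1/16$ and $2^{k'}\le M<2^{k'+1}$. Replace each right vertex by $\lceil M/M_0\rceil$ copies, and reduce the labels modulo $M$. If there are $M_1\ge M$ labels before the reduction, then each residue has at least $M_1/(2M)$ preimages. So the fraction of missed vertices at most doubles.

The first ingredient is a matrix that does not shrink sparse vectors by much. The best explicit restricted isometries we know of have order about $p^{2/3}$ with $p$ rows \cite{KM}, which is not enough here. However, we only need a lower bound on $\|Fx\|$ and a bound on the columns of $F$. We combine a bipartite graph with an inner incoherent matrix, as in \cite{Indyk,GLR}, and treat each scale of the signal separately, as in \cite{GSTV}. The inner vectors are those of \cite{KS,DeVore}.

\begin{lem}\label{lem:F}
There is an absolute constant $C_1$ such that the following holds for $n\ge2$, $1\le S\le n$ and $R=\lceil\log_2n\rceil+1$. One can construct in polynomial time a matrix $F$ with at most $SR^{C_1}$ rows and $\|F\|_F^2\le nR^{C_1}$ such that
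\[
\|x\|\le2\sqrt R\,\|Fx\|+\frac{|x|}{2\sqrt S}\qquad\text{for all }x\in\R^n .
\]
\end{lem}

\begin{proof}
Let $x^*_t$ be the $t$th largest of the $|x_i|$, and let $t$ range over the at most $R$ powers of two in $[1,n]$. Splitting $x$ by rank gives $\|x\|\le\sum_t\sqrt t\,x_t^*$. Put $T=16R^2S$. For $t>T$ we have $\sqrt t\,x^*_t\le|x|/\sqrt T$.

For $t\le T$, take $\Gamma:[n]\times[D]\to[t]$ from (D), and put $\epsilon_t=\sqrt{t/T}/D$. Choose a prime $q$ in $[R/\epsilon_t,\,4R/\epsilon_t]$. To each $i\in[n]$ attach the polynomial over $\mathbb F_q$ whose coefficients are the binary digits of $i$, and let $v_i\in\R^{q^2}$ be the indicator of its graph, divided by $\sqrt q$. Two such graphs meet in fewer than $R$ points, so the $v_i$ are unit vectors with pairwise inner products in $[0,\epsilon_t]$. Let $F_tx$ consist of the blocks
\[
Y_{f,e}=\sum_{i:\,\Gamma(i,e)=f}x_iv_i,\qquad(f,e)\in[t]\times[D].
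\]
The matrix $F_t$ has $tDq^2\le16D^3R^2T$ rows, and its columns have squared norm $D$.

The $t$ largest coordinates of $x$ have between $t/2$ and $t$ neighbors. For each such neighbor $f$, choose one of these coordinates $i_f$ and an index $e_f$ with $\Gamma(i_f,e_f)=f$. Taking the inner product with $v_{i_f}$ gives
\[
\|Y_{f,e_f}\|\ge x_t^*-\epsilon_t\sum_{i:\,\Gamma(i,e_f)=f}|x_i| .
\]
Each coordinate enters only $D$ blocks. Summing over $f$, we get $\sqrt t\,\|F_tx\|\ge tx^*_t/2-\epsilon_tD|x|$, that is,
\[
\sqrt t\,x_t^*\le2\|F_tx\|+2|x|/\sqrt T .
\]
Let $F$ be the stack of the $F_t$, and sum over $t$.
\end{proof}

A short seed can select only some of the rows, so we next spread the energy of $Fx$ over many of them. We then group and sample the rows, in the spirit of distance amplification for codes \cite{ABNNR}.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Let $F$ be the matrix of Lemma~\ref{lem:F}. Every $S$-sparse $x$ has $|x|\le\sqrt S\|x\|$, and hence $\|Fx\|\ge\|x\|/(4\sqrt R)$. Fix such an $x\ne0$. Nothing that we construct depends on it.

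\emph{Step 1: spreading.} Let $M\le S\Lambda^C$ be twice the number of rows of $F$. Put $R'=\lceil\log_2M\rceil+1$ and $\xi=1/(4R'^{C_1})$, so that $\xi\ge\Lambda^{-C}$. We construct a linear isometry $V:\R^{M/2}\to\R^M$ whose range satisfies
\begin{equation}\label{spread}
|v|\ge\sqrt{\xi M}\,\|v\| .
\end{equation}
If $\lfloor2\xi M\rfloor=0$, any isometry will do. Otherwise apply Lemma~\ref{lem:F} in dimension $M$ with sparsity $\lfloor2\xi M\rfloor$. The resulting matrix has at most $M/2$ rows, and its kernel satisfies \eqref{spread}. Take the columns of $V$ to be orthonormal vectors in that kernel.

In a vector satisfying \eqref{spread}, the coordinates smaller than $\frac12\sqrt{\xi/M}\,\|v\|$ carry at most half of the lower bound on $|v|$. By the Cauchy--Schwarz inequality, at least $\xi M/4$ coordinates reach that level. We apply this to $v=VFx$.

The squared norms of the rows of $VF$ add up to at most $nR^{C_1}$. Replace by zero the rows whose squared norm exceeds $8nR^{C_1}/(\xi M)$; there are at most $\xi M/8$ of them. Multiply all rows by $(\xi M/(8R^{C_1}))^{1/2}$, and call the results $\phi_1,\dots,\phi_M$. Then $\|\phi_i\|^2\le n$, and at least $M':=\lceil\xi M/8\rceil$ indices $i$ satisfy
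\[
\ip{\phi_i}x^2\ge\frac{\xi^2\|Fx\|^2}{32R^{C_1}}\ge\Lambda^{-C}\|x\|^2 .
\]
Call these indices good.

\emph{Step 2: grouping.} Take $\Gamma':[M]\times[D']\to[M']$ from (D). For $f\in[M']$, let the $f$th group be the set of indices adjacent to $f$. At least $7M'/8$ groups contain a good index. At most $M'/8$ groups have more than $64D'/\xi$ elements, and we replace these by empty groups. At least $3M'/4$ groups still contain a good index, and we call these groups good.

\emph{Step 3: sampling.} Let $K=\lfloor\delta2^h/3\rfloor$, and put
\[
J=\min\{M',\lfloor K/2\rfloor+1\},\qquad Q=\lceil M'/J\rceil .
\]
Arrange the groups in an array with $Q$ lines and $J$ columns, padded with empty groups. Since $QJ\le2M'$, at least $3/8$ of the cells are good. Therefore at least $Q/4$ lines have more than $J/8$ good cells. Call these lines dense.

Take $\Gamma'':[2^b]\times[D'']\to[J]$ from (D). The seed $s$ selects the columns $\Gamma''(s,1),\dots,\Gamma''(s,D'')$. List the vectors $\phi_i$ in all selected cells, with multiplicity, and pad the list with zeros to length
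\[
p=QD''\lceil64D'/\xi\rceil .
\]
Let $M_s$ have these vectors, divided by $\sqrt p$, as its rows. Then $\|M_s\|_F^2\le n$, and
\[
p\le\Lambda^C\Big(1+\frac S{K+1}\Big)\le4\Lambda^C(1+k_0).
\]

By (D), for each dense line at most $J-1$ seeds select no good cell of that line. So at most $2(J-1)\le K$ seeds fail in this way on half or more of the dense lines. Every other seed selects at least $Q/8$ good cells, and thus
\[
\|M_sx\|^2\ge\frac Q{8p}\,\Lambda^{-C}\|x\|^2 .
\]
As $p/Q\le\Lambda^C$, Lemma~\ref{lem:chi} applies with $\eta=\Lambda^{-C}$, after increasing $C$. Each step takes polynomial time, and $\Gamma''$ is evaluated only at the given seed.
\end{proof}

\section{Discussion}\label{sec:discussion}

For the cones of Corollary~\ref{cor:main}, the threshold under unlimited secret randomness does not involve $H$. This agrees with the finding of \cite{AC} that structure does not make detection easier. What the structure determines is how much randomness is needed to reach that threshold, and how much can be lost without it.

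\subsection{More general schemes}

Theorems~\ref{thm:blind} and~\ref{thm:lb} use only the energy constraint $\|A_s\|_F^2\le m$, so the designs may have any finite number of rows.

When $m\ge n\log(n/\delta)$ and $\delta\le1/400$, Theorem~\ref{thm:lb} also holds, with a smaller constant, if the rows of $A_s$ are random and independent given the seed, with this extra randomness hidden from the adversary. To see this, let
\[
\Sigma_s=e^2\big(\E[A_s^TA_s]+\log(n/\delta)\,{\rm Id}\big),
\]
whose trace is at most $15m$. By the matrix Chernoff bound \cite{Tropp}, $A_s^TA_s\preceq\Sigma_s$ with probability at least $1-\delta$. On that event $A_s=W\Sigma_s^{1/2}$ for a contraction $W$. The data can then be simulated from $\Sigma_s^{1/2}x+z$ by applying $W$ and adding independent noise. Accepting the null off that event, we obtain a scheme with the deterministic designs $\Sigma_s^{1/2}$ whose risks are larger by at most $\delta$. In this range, only randomness shared between measurements counts.

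The restriction to non-adaptive schemes is necessary. The difference of two measurements along the same vector is $N(0,2)$ whatever $x$ is, and it supplies any number of uniform bits that are independent of $x$. A deterministic two-stage scheme therefore attains the threshold $\lambda\asymp\ell$. So adaptivity, which gains little over randomized designs \cite{AC}, gains a factor $\sqrt H$ over deterministic ones at a fixed risk.

\subsection{Detecting structured signals}

Let $\cC$ consist of the vectors supported on an interval of length $S$. Corollary~\ref{cor:main} then holds with $H=S$, with no dependence on the number of possible locations.

For the lower bound, cover $[n]$ by $\lceil n/S\rceil$ such intervals, with each coordinate covered at most twice. Let $\omega$ be one of them chosen uniformly, and fill it as in case (ii). For the upper bound, let $\Phi:\R^n\to\R^S$ add up the coordinates in each residue class modulo $S$. This map preserves norms on $\cC$ and has $\|\Phi\|_F^2=n$. The proof of Proposition~\ref{prp:ub} applies to the matrices $G_s\Phi$, conditioned on $\|G_s\Phi\|_F^2\le2pn$, with $w^2\le S$.

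\subsection{One design and most signals}

Another reading of the averaging, suggested in \cite{AC}, is that a single design should work for most signals. Theorem~\ref{thm:blind} determines what ``most'' can mean. Consider the cones of Corollary~\ref{cor:main}, tests of level $\delta$, and the prior $\nu$ conditioned on $\cX(\rho)$. If $\lambda\le c\sqrt{H\ell}$, every design is blind to a set of prior mass at least $e^{-C\lambda^2/\ell}/16$.

Conversely, a Gaussian matrix with $p$ rows, conditioned as in Proposition~\ref{prp:ub}, satisfies $\|Gx\|^2\ge p\|x\|^2/8$ for a given $x$ except with probability $2e^{-cp}$. Some realization therefore does so outside a set of prior mass $2e^{-cp}$. When $\lambda\ge C\ell$ and $m\ge\lambda^2/\ell$, the test of Lemma~\ref{lem:chi} allows $p$ of order $\lambda^2/\ell$. In this range the smallest possible blind fraction is $\exp(-\Theta(\lambda^2/\ell))$. It can be made zero once $\lambda\ge C\sqrt{H\ell}$.

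\subsection{Possible improvements}

We have not optimized the constants, and our upper bounds do not cover $m$ much smaller than $k+\ell$. For a general cone, the upper bound involves the squared width and the lower bound the richness parameter, and we do not know the threshold when these differ. Theorem~\ref{thm:explicit} loses a power of $\Lambda$, which hides the term $b-h$. An explicit scheme that is optimal up to a constant would be of interest.

Finally, our lower bound for leaked seeds lets the adversary choose what is leaked. An intruder who learns only by probing the system and watching the alarm may be considerably weaker, and we leave that rate open.

\end{document}
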